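# The Price of Convexity in Cost-sensitive Classification with Many Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

The calibration function of the multiclass hinge loss does not depend on the number of labels $K$, but the range of this loss grows linearly with $K$. We ask which costs admit a convex surrogate whose range and calibration function are both independent of $K$. We show that learnability does not suffice. For binary costs of VC dimension at most $d$, with $d\ge3$ fixed, the best calibration function of a convex surrogate with range $[0,1]$ has worst-case order $\varepsilon\ln\ln K/\ln K$. The negative half of this result covers every convex loss, score dimension and deterministic decoder. The obstruction is global: our hard costs coincide, on every small set of labels, with costs that have $K$-independent bounds. Hence no dimension witnessed by boundedly many labels characterizes the existence of such bounds. For symmetric costs and surrogates that can be minimized online, we show that the Littlestone dimension does give a characterization.

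## 1. Introduction

A calibration function converts a bound on the excess risk of a surrogate loss into a bound on the excess classification risk (Bartlett et al., 2006; Steinwart, 2007). Ávila Pires et al. (2013) studied this conversion for cost-sensitive classification with the loss of Lee et al. (2004). For the hinge they obtained $\delta(\varepsilon)=\varepsilon$, exactly as with two labels. It may therefore seem that a convex surrogate pays nothing for the number of labels.

Calibration functions scale with the loss, however, and so do estimation and optimization errors. Once the hinge loss is rescaled to have range $[0,1]$, its calibration function becomes $\varepsilon/K$. Some dependence on $K$ is to be expected for arbitrary costs, since even identifying the best label becomes harder as $K$ grows. The interesting case is that of structured costs. If the cost vectors have bounded VC dimension, a nearly optimal label can be identified from a number of samples that does not depend on $K$. Is there then a convex surrogate whose risk bound does not depend on $K$?

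Our main result answers this question in the negative and determines the exact rate. For every fixed VC dimension $d\ge3$, the optimal calibration function has worst-case order $\varepsilon\ln\ln K/\ln K$. In the hard problem, labels and outcomes are vertices of a Ramanujan graph, and a label costs nothing when it lies at a prescribed distance from the outcome.

On a tree, the same cost has a calibration function that is independent of $K$ and of the distance. We prove this for all costs built from boundedly many comparisons of tree distances. Since graphs of large girth look locally like trees, no analogue of the VC dimension can decide which problems have $K$-independent bounds. A characterization by the Littlestone dimension becomes possible when the surrogate must also admit an online algorithm with vanishing regret.

Section 2 states the risk bounds, and Section 3 proves the impossibility theorem behind them. Section 4 treats $K$-independent calibration functions, and Section 5 discusses earlier work. The proofs of the positive results are in the appendix.

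## 2. Risk Bounds for Problems with Many Labels

Let $\mathcal K=\{1,\dots,K\}$ be the labels, let $\mathcal Y$ be a finite set of outcomes, and let $c:\mathcal K\times\mathcal Y\to[0,1]$ be a *cost*. A distribution used as an argument denotes an expectation, so $c(k,P)=\mathbb E_{Y\sim P}\,c(k,Y)$. The regret of a label is
$$\operatorname{reg}(k,P)=c(k,P)-\min_j c(j,P).$$
A cost is *binary* if its values lie in $\{0,1\}$. Its VC and Littlestone dimensions are then those of the class $\{c(\cdot,y):y\in\mathcal Y\}$ of functions on the labels. The *dual* class is $\{c(k,\cdot):k\in\mathcal K\}$.

### 2.1. Convex Surrogates of Unit Range

**Definition 2.1.** A *surrogate* consists of a convex set $\mathcal U$ of scores in a real vector space, a loss $L:\mathcal U\times\mathcal Y\to[0,1]$ that is convex in the score, and a decoder $f:\mathcal U\to\mathcal K$. We write
$$H(P)=\inf_u L(u,P),\qquad \operatorname{exc}(u,P)=L(u,P)-H(P).$$
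The *maximum calibration function* of the surrogate is
$$\delta_{\max}(\varepsilon)=\inf\{\operatorname{exc}(u,P):\operatorname{reg}(f(u),P)\ge\varepsilon\}.$$
The *optimal calibration function* $\delta^*_c(\varepsilon)$ is the supremum of $\delta_{\max}(\varepsilon)$ over all surrogates for $c$.

The dimension of $\mathcal U$ is unrestricted, and $L$ may depend on the outcome in any way. Since regrets are at most one, every $0<\delta\le\delta_{\max}(\varepsilon)$ satisfies
$$\operatorname{reg}(f(u),P)\le\varepsilon+\operatorname{exc}(u,P)/\delta.\tag{1}$$
Suppose that an input $X$ is observed and $h$ is a scoring function. Applying (1) to the conditional law of $Y$ and integrating gives, under the usual measurability conditions,
$$\mathcal R(f\circ h)-\mathcal R^*\le\varepsilon+\big(\mathcal R_L(h)-\mathcal R_L^*\big)/\delta .$$
Here $\mathcal R$ and $\mathcal R_L$ are the risk and the surrogate risk, and stars denote Bayes risks. Conversely, a distribution-free risk bound must hold when $X$ is constant, so it is limited by $\delta_{\max}$.

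For example, restrict the hinge loss $\sum_k c(k,y)(1+t_k)_+$ to centered scores with all $t_k\ge-1$, a set that contains a minimizer for every $P$. With $\mu_k=(1+t_k)/K$, the loss equals $K\,c(\mu,y)$. The largest $\mu_k$ is at least $1/K$, so dividing by $K$ shows that
$$\delta_c^*(\varepsilon)\ge\varepsilon/K\quad\text{for every cost } c.\tag{2}$$

As in Ávila Pires et al. (2013), classifiers are deterministic. This matters, because sampling the label from $\mu$ would give $\delta(\varepsilon)=\varepsilon$ for every cost. Convexity matters too, because otherwise the cost could serve as its own surrogate.

### 2.2. Risk Bounds

**Theorem 2.1** (Optimal calibration for bounded VC dimension)**.** *Let $d\ge3$ and $\varepsilon\in(0,1/2]$. For all $K\ge K_0(d,\varepsilon)$:*

*(a) Every binary cost with $K$ labels and VC dimension at most $d$ satisfies*
$$\delta_c^*(\varepsilon)\ge\frac1{2^{d+5}d}\cdot\frac{\varepsilon\ln\ln K}{\ln K}.$$

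*(b) Some binary cost with $K$ labels and VC dimension at most $3$ satisfies*
$$\delta_c^*(\varepsilon)\le2500\cdot\frac{\varepsilon\ln\ln K}{\ln K}.$$

We have not optimized the constants. Part (a) is proved in Appendix A, using the sum of a linear loss and a logarithmic loss.

For part (b), fix a graph and an integer $R$. The *distance cost* has the vertices as labels and as outcomes, with
$$c(k,y)=\mathbb I\{\operatorname{dist}(k,y)\ne R\}.$$
It has one further outcome $y_0$, at which every label costs one. We call an $N$-regular bipartite graph an *$N$-expander* if the second singular value of its biadjacency matrix is at most $2\sqrt N$. The next theorem is proved in Section 3.

**Theorem 2.2.** *Let $n\ge1$, $R=3n+2$ and $N\ge1440n$. The distance cost of an $N$-expander of girth greater than $20R$ has VC dimension at most $3$, and*
$$\delta_c^*(\varepsilon)\le12\varepsilon/n\qquad\text{for all }\varepsilon\in(0,1/2].$$

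We use the following result of Lubotzky et al. (1988). For distinct primes $p,q\equiv1\pmod4$ with $q>2\sqrt p$, there is a $(p+1)$-expander with $q(q^2-1)$ vertices and girth at least $2\log_pq$. (When their graph is not bipartite, take its bipartite double cover.)

*Proof of Theorem 2.1(b).* For large $K$ there are such primes with $\ln K\le p\le2\ln K$ and $K^{1/3}/2\le q\le K^{1/3}$. The graph has at most $K$ vertices and girth at least $\ln K/(2\ln\ln K)$. For large $K$, Theorem 2.2 therefore applies with $n=\lfloor\ln K/(200\ln\ln K)\rfloor$. Duplicating labels until there are $K$ of them changes neither $\delta_c^*$ nor the VC dimension. □

Table 1 collects our bounds.

| Costs | $\delta_c^*(\varepsilon)$ | Result |
|---|---|---|
| All cost vectors in $\{0,1\}^K$ | $\Theta(\varepsilon/K)$ | Corollary 3.2 |
| VC dimension at most $d$, $d\ge3$, worst case | $\Theta_d(\varepsilon\ln\ln K/\ln K)$ | Theorem 2.1 |
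| $\tau$ comparisons of tree distances | at least $\delta_\tau(\varepsilon)>0$ | Theorem 4.1 |
| Littlestone dimension $\ell$ | $\Omega(\varepsilon^2/\ell)$ | Theorem 4.3 |

Table 1. Optimal calibration functions at unit range, for fixed $\varepsilon\le1/2$ and large $K$.

## 3. Proof of Theorem 2.2

The proof alternates two operations on scores. Calibration lets us lower the loss on the outcomes where the decoded label is bad, which confines our progress to part of the current set of outcomes. Convexity lets us average several such scores and recover a set of the original shape. After $n$ rounds, the total decrease must still fit within the range of the loss.

We begin with the first operation, which is not specific to graphs.

**Lemma 3.1.** *Suppose that all labels have the same cost at some outcome $y_0$. Fix a surrogate, $\varepsilon\in(0,1/2]$ and a finite $\delta$ with $0<\delta\le\delta_{\max}(\varepsilon)$. There is a function $g:\mathcal U\times\mathcal Y\to\mathbb R$, concave in the score, such that:*

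1. *$g(u_0,\cdot)=0$ for some score $u_0$;*
2. *$g\le3\varepsilon/\delta$ everywhere;*
3. *for every score $u$ and distribution $\mu$ on labels, some score $u'$ satisfies*
$$g(u',y)\ge g(u,y)+c(f(u),y)-c(\mu,y)-\tfrac23\qquad\text{for all }y.$$

*Proof.* Let $\tilde L(u,y)=(1-2\varepsilon)L(u,y_0)+2\varepsilon L(u,y)$. Choose $u_0$ minimizing $L(\cdot,y_0)$ to within $\varepsilon$, and put
$$g(u,y)=\big(\tilde L(u_0,y)-\tilde L(u,y)\big)/\delta .$$
Concavity and the first two properties follow directly.

For the third, let $A(y)=c(f(u),y)-c(\mu,y)-\frac12$ and $z(y)=\tilde L(u,y)-\delta A(y)$. We claim that
$$\inf_{u'}\tilde L(u',P)\le z(P)\qquad\text{for every distribution }P.\tag{3}$$
If $A(P)<0$, take $u'=u$. Otherwise $f(u)$ has regret at least $\varepsilon$ under the mixture that gives weight $1-2\varepsilon$ to $y_0$ and weight $2\varepsilon$ to $P$. The excess of $u$ under that mixture is then at least $\delta\ge\delta A(P)$, which proves (3).

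The set $W=\{w\in\mathbb R^{\mathcal Y}:w\ge\tilde L(u',\cdot)\text{ for some }u'\}$ is convex and closed upwards. A linear functional strictly separating $z$ from the closure of $W$ would therefore have nonnegative coefficients. After normalization it would contradict (3). Hence some $u'$ has $\tilde L(u',\cdot)\le z+\delta/6$, which is the third property. □

This already shows that the hinge loss is optimal, up to a constant, for unstructured costs.

**Corollary 3.2.** *If $K\ge6$ and every vector in $\{0,1\}^K$ is a cost vector, then $\varepsilon/K\le\delta_c^*(\varepsilon)\le216\,\varepsilon/K$ for $\varepsilon\le1/2$.*

*Proof.* The lower bound is (2). For the upper bound, start from $u_0$ and apply the third property $T=\lfloor K/6\rfloor$ times with $\mu$ uniform. Consider the outcome that charges exactly the labels decoded along the way. There $g$ increases by at least $1-\frac16-\frac23=\frac16$ at each step. Thus $T/6\le3\varepsilon/\delta$, and $T\ge K/12$. □

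The distance cost offers no such outcome, as the next lemma shows.

**Lemma 3.3.** *Let $X$ be a set of at most $m$ vertices in a graph of girth greater than $m(4R+1)$. The paths of length at most $R$ starting in $X$ form a forest. If the girth exceeds $4(4R+1)$, the distance cost has VC dimension at most $3$.*

*Proof.* Suppose that the union of these paths contains a cycle, and take a shortest one. Distances along this cycle equal distances in the union. The vertices within distance $R$ of a given $x\in X$ are within distance $2R$ of each other, so at most $4R+1$ of them lie on the cycle. The cycle therefore has length at most $m(4R+1)$, a contradiction.

Now suppose that $x_1,\dots,x_4$ are shattered. We may work in the forest for these four labels, since it preserves all distances up to $R$ from them. Some outcome is at distance $R$ from all four. Let $w$ be the last common vertex of the four paths from that outcome. The labels are at a common distance $r$ from $w$, and two of them, say $x_1$ and $x_2$, lie in different branches at $w$.

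For any vertex $y$ of this component, the labels outside the branch of $y$ are at distance $r+\operatorname{dist}(w,y)$ from $y$, and those inside are strictly closer. So if $y$ is at distance $R$ from both $x_1$ and $x_2$, the labels charged at $y$ are exactly those in the branch of $y$. The charged sets $\{x_3\}$ and $\{x_3,x_4\}$ cannot both arise in this way. □

For the rest of the section, fix a graph as in Theorem 2.2, with $V$ vertices on each side. Non-backtracking walks of length at most $10R$ are unique shortest paths. Let $S(v,\rho)$ be the set of vertices at distance $\rho$ from $v$. For adjacent vertices $v,w$ and $1\le\rho\le R$, let $C(v\to w,\rho)$ consist of the vertices of $S(w,\rho)$ whose path from $w$ avoids $v$. Then
$$C(v\to w,\rho)\subseteq S(v,\rho+1),\qquad C(w\to x,\rho-1)\subseteq C(v\to w,\rho),\tag{4}$$
where the second inclusion holds for $\rho\ge2$ and every neighbor $x\ne v$ of $w$.

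**Lemma 3.4.** *Let $v$ be a vertex, $2\le\rho<R$, and $k$ any label. There are a neighbor $v'$ of $v$ and a label $j$ such that $c(k,y)=1$ and $c(j,y)=0$ for all $y\in C(v\to v',\rho-1)$.*

*Proof.* Put $r=R-\rho\ge1$. We choose $v'$ according to $\operatorname{dist}(v,k)$.

- If $\operatorname{dist}(v,k)>2R$, any neighbor works, because $\operatorname{dist}(k,y)>R$.
- If $\operatorname{dist}(v,k)=r$, take the neighbor that leads to $k$. Then $\operatorname{dist}(k,y)\le R-2$.
- Otherwise, take a neighbor that does not lead to $k$. Then $\operatorname{dist}(k,y)=\operatorname{dist}(v,k)+\rho\ne R$.

Let $j$ be the end of a non-backtracking walk of length $r$ from $v$ whose first step avoids $v'$. Then $\operatorname{dist}(j,y)=R$. □

The decoder thus dictates one step from each vertex. The next lemma shows that, whatever these steps are, two further steps reach many vertices from many directions.

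**Lemma 3.5.** *Let $A$ contain at least half of one side, and assign a neighbor $v'$ to each $v\in A$. At least half of the vertices $w$ on the other side are the end of at least $N/40$ non-backtracking walks $v,v',x,w$ with $v\in A$ and pairwise distinct $x$.*

*Proof.* For a set $B$ of $\beta V$ vertices on one side, let $d_B(w)$ count the neighbors of $w$ in $B$. The singular value bound gives
$$\sum_w\big(d_B(w)-\beta N\big)^2\le4N\beta V,\tag{5}$$
where the sum is over the other side.

There are at least $V/(2N)$ distinct vertices $v'$. Keep a set $B$ of $\lceil V/(2N)\rceil\le V/N$ of them, and fix one predecessor in $A$ for each. By (5) and the Cauchy–Schwarz inequality, $B$ has at least
$$\frac{(\beta NV)^2}{\beta^2N^2V+4N\beta V}=\frac{\beta N}{\beta N+4}\,V\ge\frac V9$$
neighbors. Deleting the fixed predecessors leaves a set $B'$ of at least $V/10$ vertices. For each $x\in B'$, fix a predecessor in $B$. This specifies a non-backtracking walk $v,v',x$.

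By (5) applied to $B'$, at most $160V/N$ vertices have fewer than $N/20$ neighbors in $B'$. At most $40V/N$ vertices are the fixed predecessor of more than $N/40$ members of $B'$. Every other vertex $w$ has the required walks, and $200/N\le1/2$. □

*Proof of Theorem 2.2.* Lemma 3.3 bounds the VC dimension. Fix a surrogate and a finite $\delta$ with $0<\delta\le\delta_{\max}(\varepsilon)$, and take $g$ from Lemma 3.1. For $0\le s\le n$, let $\rho_s=R-1-3s$, so that $\rho_n=1$. Call a vertex $v$ *$s$-good* if some score $u$ satisfies
$$g(u,\cdot)\ge-2s\ \text{ on }\mathcal Y,\qquad g(u,\cdot)\ge s/4\ \text{ on }S(v,\rho_s).$$
We prove by induction that at least half of one side is $s$-good. For $s=0$, the score $u_0$ works for every vertex.

Let $s<n$, and let $v$ be $s$-good with score $u$. Apply Lemma 3.4 with $k=f(u)$ and $\rho=\rho_s$ to obtain $v'$ and $j$. Then apply Lemma 3.1 with $\mu$ concentrated on $j$. This gives a score $u_v$ with
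$$g(u_v,\cdot)\ge-2(s+1)\ \text{ on }\mathcal Y,\qquad g(u_v,\cdot)\ge\tfrac s4+\tfrac13\ \text{ on }C(v\to v',\rho_s-1).$$

Let $w$ be one of the vertices provided by Lemma 3.5, with $M\ge N/40\ge36n$ walks $v,v',x,w$. By (4), the second bound on $u_v$ holds throughout $C(x\to w,\rho_{s+1})$. The vertices $x$ are distinct, so each $y\in S(w,\rho_{s+1})$ belongs to all but at most one of these $M$ sets.

Let $\bar u$ be the average of the $M$ corresponding scores. By concavity, $g(\bar u,\cdot)\ge-2(s+1)$ everywhere, and for $y\in S(w,\rho_{s+1})$,
$$g(\bar u,y)\ge\frac s4+\frac13-\frac{s/4+1/3+2(s+1)}M\ge\frac s4+\frac13-\frac{3n}{36n}=\frac{s+1}4 .$$
Thus $w$ is $(s+1)$-good, which completes the induction.

At $s=n$, the second property in Lemma 3.1 gives $n/4\le3\varepsilon/\delta$. □

## 4. Calibration Functions Independent of the Number of Labels

Call a family of costs *$K$-free* if the infimum of $\delta_c^*(\varepsilon)$ over the family is positive for every $\varepsilon>0$. The theorems of this section are proved in Appendix B.

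Lemma 3.5 has no counterpart on a tree, where every step can point away from a root. This turns out to change the answer.

**Definition 4.1.** Take $\tau$ trees with nonnegative edge lengths, and place every label and outcome at a vertex of each tree. A *$\tau$-tree cost* is a cost of the form
$$c(k,y)=\phi\big(\mathbb I\{\operatorname{dist}_1(k,y)\le r_1\},\dots,\mathbb I\{\operatorname{dist}_\tau(k,y)\le r_\tau\}\big),$$
with arbitrary thresholds $r_i$ and an arbitrary $\phi:\{0,1\}^\tau\to[0,1]$.

**Theorem 4.1.** *For every $\tau$ and $\varepsilon>0$ there is $\delta_\tau(\varepsilon)>0$ such that every $\tau$-tree cost has $\delta_c^*(\varepsilon)\ge\delta_\tau(\varepsilon)$.*

Any comparison $a(k)\le b(y)$ of real numbers can be expressed on a star. The theorem therefore covers ordinal thresholds, intervals, axis-parallel boxes in a fixed dimension, and ancestor relations in hierarchies.

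It also covers VC dimension one. After flipping fixed coordinates, the cost vectors of such a class are root paths in a forest (Ben-David, 2015), so three comparisons suffice. We do not know whether the binary costs of VC dimension two are $K$-free.

Call a nonnegative integer-valued function $\dim$ on binary costs a *local dimension* if it has two properties:

1. Deleting labels never increases it.
2. For every $d$ there is an $m$ such that, whenever $\dim c>d$, some restriction of $c$ to at most $m$ labels has dimension greater than $d$.

The VC dimension, the Littlestone dimension and the rank are local dimensions.

**Corollary 4.2.** *There is no local dimension such that a family of binary costs, closed under deleting labels, is $K$-free exactly when the dimension is bounded on it.*

*Proof.* By Theorem 4.1, such a dimension would be at most some $d$ on all binary $2$-tree costs. Take the corresponding $m$. For each $n$, choose a graph as in Theorem 2.2 whose girth also exceeds $m(4R+1)$. This is possible by increasing the prime $q$.

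By Lemma 3.3, the restriction of its distance cost to any $m$ labels is a $2$-tree cost with thresholds $R-1$ and $R$. Here the components of the forest and the remaining outcomes are joined by edges longer than $R$. Hence all these distance costs and their restrictions have dimension at most $d$. By Theorem 2.2, they do not form a $K$-free family. □

One local dimension does give a general sufficient condition.

**Theorem 4.3.** *There is an absolute constant $a>0$ such that every binary cost of Littlestone dimension at most $\ell$, where $\ell\ge1$, has $\delta_c^*(\varepsilon)\ge a\varepsilon^2/\ell$ for $\varepsilon\le1$.*

The condition becomes necessary for the surrogates that can be minimized online. Say that a surrogate has *regret $r(\cdot)$* if, for every horizon $T$, some rule that chooses $u_t$ from $P_1,\dots,P_{t-1}$ guarantees
$$\frac1T\sum_{t\le T}L(u_t,P_t)\le H\Big(\frac1T\sum_{t\le T}P_t\Big)+r(T)$$
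for all sequences of distributions. For instance, online gradient descent gives $r(T)=O(T^{-1/2})$ for Lipschitz losses on a Hilbert ball. Call a binary cost *symmetric* if $1-c(\cdot,y)$ is a cost vector whenever $c(\cdot,y)$ is.

**Theorem 4.4.** *For a family of symmetric binary costs, the following are equivalent.*

*(a) The Littlestone dimension is bounded on the family.*

*(b) For every $\varepsilon>0$ there are $\delta>0$ and $r(T)\to0$ such that every member of the family has a surrogate with $\delta_{\max}(\varepsilon)\ge\delta$ and regret $r$.*

## 5. Related Work

Ávila Pires et al. (2013) and Ávila Pires & Szepesvári (2016) relate the calibration functions of particular multiclass losses to binary ones. Osokin et al. (2017) stressed that calibration functions must be normalized, and tracked their dependence on the number of labels for a quadratic surrogate. Frongillo & Waggoner (2021) proved linear bounds for consistent polyhedral surrogates. Cao et al. (2025) proved linear bounds for smooth surrogates, with a constant governed by the number of labels or the rank of the loss. Ramaswamy et al. (2015) gave a calibrated surrogate for the tree distance itself. These works analyze given classes of surrogates, whereas Theorem 2.1 determines the order of the optimum over all of them.

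The earlier impossibility results that we know for general convex losses concern restricted score spaces. Ramaswamy & Agarwal (2016), Chornomaz et al. (2024) and Zhang (2026) bound the dimension from below. Feldman et al. (2015) derive limitations from statistical query lower bounds, and these depend on the dimension or geometry of the domain. Theorem 2.2 uses only convexity and the range of the loss.

Several of our tools come from elsewhere. Lemma 3.1 is a separation argument in the style of Blackwell's comparison of experiments, and the first count in Lemma 3.5 is Tanner's expansion bound. Local dimensions are modeled on the finite character property of Ben-David et al. (2019). The potential in Theorem 4.3 follows the martingale constructions of Pisier (1975) and Srebro et al. (2011), and its decoder is a form of error diffusion (Adler et al., 2005). The multiscale argument in Theorem 4.4 is the swap regret reduction of Dagan et al. (2024) and Peng & Rubinstein (2024).

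Our positive results assert the existence of surrogates. We do not claim that all their losses and decoders are efficiently computable, and the function $\delta_\tau$ that we obtain is very small.

## Appendix A. Proof of Theorem 2.1(a)

Identify outcomes with equal cost vectors. Sauer's lemma gives $|\mathcal Y|\le(K+1)^d$, so $\Lambda=\ln(2|\mathcal Y|)\le2d\ln K$.

Let $D=2^{d+1}$. The dual class has VC dimension $d^*<D$ (Assouad, 1983). By Haussler (1995), its packing numbers in $L_1(Q)$ at scale $\eta$ are at most $e(d^*+1)(2e/\eta)^{d^*}$, for every distribution $Q$. Put $\eta=(\ln K)^{-1/(2D)}$. For large $K$ and every $Q$, the labels can therefore be partitioned into at most $\eta^{-D}=\sqrt{\ln K}$ groups such that
$$Q\{y:c(k,y)\ne c(j,y)\}\le\eta\qquad\text{whenever $k$ and $j$ are in the same group.}$$

A score is a pair $(\mu,Q)$ of distributions on labels and on outcomes, with $Q(y)\ge1/(2|\mathcal Y|)$ for all $y$. The loss
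$$L\big((\mu,Q),y\big)=\frac12\,c(\mu,y)+\frac1{2\Lambda}\ln\frac1{Q(y)}$$
is convex and takes values in $[0,1]$. The decoder forms the partition for $Q$ and returns any label $k$ in a group of largest $\mu$-mass.

Let $\delta=\varepsilon\ln\ln K/(16dD\ln K)$, and suppose that the excess under $P$ is less than $\delta$. The two terms of the loss are minimized separately, so each has excess less than $\delta$.

The first term gives $\sum_j\mu_j\operatorname{reg}(j,P)<2\delta$. Hence the selected group contains a label $j$ with $\operatorname{reg}(j,P)<2\delta\sqrt{\ln K}$.

For the second term, compare $Q$ with the average of $P$ and the uniform distribution. This gives $\mathrm{KL}(P\|Q)<2\Lambda\delta+\ln2$. Let $E$ be the event that $k$ and $j$ have different costs. Since $Q(E)\le\eta$, data processing gives $P(E)\ln(1/\eta)\le\mathrm{KL}(P\|Q)+\ln2$. Therefore
$$\operatorname{reg}(k,P)\le\operatorname{reg}(j,P)+P(E)<2\delta\sqrt{\ln K}+\frac\varepsilon2+\frac{4D\ln2}{\ln\ln K},$$
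which is less than $\varepsilon$ for large $K$. □

## Appendix B. Proofs of the Results in Section 4

### Proof of Theorem 4.1

Assume $\varepsilon\le1$. By inserting edges of length zero, we may suppose that each tree is rooted and binary, and that labels and outcomes are distinct leaves. Write $k\wedge y$ for the lowest common ancestor and $|x|$ for the distance from $x$ to the root.

**The surrogate.** Define a feature vector $F(k,y)$ as follows. A tree with threshold $r$ contributes the coordinate $\chi=\mathbb I\{\operatorname{dist}(k,y)\le r\}$ and, for each vertex $z$, the coordinates $\mathbb I\{k\wedge y=z\}$ and $\chi\,\mathbb I\{k\wedge y=z\}$. Then $\|F\|_2^2\le S:=3\tau$.

Let $\eta=\varepsilon/(20\tau)$ and $\lambda=2S/\eta$. A score consists of a distribution $\mu$ on labels and vectors $w_k=\mu_ka_k$ with $\|a_k\|_2^2\le S$. Define
$$L^\circ\big((\mu,w),y\big)=\sum_k\mu_k\Big[\lambda c(k,y)+\|a_k-F(k,y)\|_2^2\Big].$$
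This is a sum of perspective functions, so it is convex in $(\mu,w)$. Its values lie in $[0,\lambda+4S]$.

Put $\psi(k,P)=\lambda c(k,P)+\mathbb E_P\|F(k,Y)-F(k,P)\|_2^2$, and note that the second term lies in $[0,S]$. The excess of $L^\circ$ equals $\sum_k\mu_ke_k$, where
$$e_k=\psi(k,P)-\min_j\psi(j,P)+\|a_k-F(k,P)\|_2^2\ge0 .$$
Call $k$ *accurate for $P$* if $e_k\le\eta^2$. In that case
$$\|a_k-F(k,P)\|_2\le\eta,\qquad\operatorname{reg}(k,P)\le(S+\eta^2)/\lambda\le\eta.\tag{6}$$

Let $m$ be a large integer that depends only on $\tau$ and $\varepsilon$. We claim that for every score there is a label whose regret is less than $\varepsilon$ under all $P$ with $L^\circ$-excess less than $\eta^2/m^2$. Decoding to that label and rescaling the loss proves the theorem, with $\delta_\tau(\varepsilon)=\eta^2/(m^2(\lambda+4S))$.

**Sampling labels.** Suppose that the claim fails at some score. For each label $k$, there is then a distribution $P_k$ with excess less than $\eta^2/m^2$ and $\operatorname{reg}(k,P_k)\ge\varepsilon$. The labels that are not accurate for $P_k$ have $\mu$-mass less than $1/m^2$.

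Draw $m$ labels independently from $\mu$. By a union bound, with positive probability each draw is accurate for the distribution of every other draw. Since $\eta<\varepsilon$, the draws are then distinct. We obtain a set $I$ of $m$ labels such that $i$ is accurate for $P_b$ whenever $i,b\in I$ and $i\ne b$.

**Thinning the sample.** Among any $2^s$ leaves of a binary tree there are leaves $x_1,\dots,x_s$ with the following property. Each $x_i$ has an ancestor $z_i$ such that the subtree $D_i$, rooted at the child of $z_i$ not containing $x_i$, contains all later $x_j$ and $D_j$. To find them, take the lowest common ancestor of the leaves, choose $x_1$ on the side with fewer of them, and recurse on the other side.

This property passes to subsequences, so we can arrange it in each of the $\tau$ trees in turn. The order may depend on the tree.

In a given tree, let $E_i=\{y:\operatorname{dist}(i,y)\le r\}$. An outcome $y$ lies in $D_i$ exactly when $i\wedge y=z_i$. Hence the three numbers
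$$P(D_i),\qquad P(E_i\cap D_i),\qquad P(E_i)\tag{7}$$
are coordinates of $F(i,P)$. The matching coordinates of $a_i$ lie in $[-\sqrt S,\sqrt S]$. If $m$ is large enough, the pigeonhole principle lets us shrink $I$ to $6\tau+2$ labels on which each of these $3\tau$ coordinates varies by at most $\eta$.

**The contradiction.** Fix a tree, and let $\alpha$ and $\omega$ be the first and last members of $I$ in its order. For $i\in I\setminus\{\alpha\}$:

- if $y\notin D_\alpha$, then $\operatorname{dist}(i,y)$ is $|i|$ plus a function of $y$;
- if $y\in D_\omega$, then $\operatorname{dist}(i,y)=|i|-2|z_i|+|y|$.

Thus, for $i\ne\alpha$, the sets $E_i\setminus D_\alpha$ form a chain under inclusion, and so do the sets $E_i\cap D_\omega$. Mark $\alpha$, $\omega$, and one label at each end of each chain. Over all trees at most $6\tau$ labels are marked, so two distinct labels $j,b\in I$ are unmarked.

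Let $P=P_b$. By (6), each number in (7) varies by at most $\theta=3\eta$ over $i\in I\setminus\{b\}$. In each tree we therefore have $P(D_\alpha\setminus D_\omega)\le\theta$. It follows that
$$0\le P(E_i\cap D_i)-P(E_i\cap D_\omega)\le\theta,$$
$$0\le P(E_i)-P(E_i\cap D_i)-P(E_i\setminus D_\alpha)\le\theta .$$
The two ends of the chain inside $D_\omega$ thus differ in probability by at most $2\theta$, and those of the chain outside $D_\alpha$ by at most $3\theta$. The sets of both $j$ and $b$ lie between these ends. Adding the region $D_\alpha\setminus D_\omega$ gives $P(E_j\triangle E_b)\le6\theta$. Summing over the trees,
$$\operatorname{reg}(b,P)\le\operatorname{reg}(j,P)+18\tau\eta\le19\tau\eta<\varepsilon,$$
which contradicts the choice of $P_b$. □

### Proof of Theorem 4.3

For $v\in\mathbb R^K$, put $c(v,y)=\sum_kv_kc(k,y)$ and $\|v\|=\max_y|c(v,y)|$. Let $e_k$ now denote the $k$-th basis vector. Define
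$$\Phi_t(v)=\sup\ \mathbb E\Big\|v+\sum_{s\le t}(e_{k_s}-\mu_s)\Big\|,$$
where the supremum is over random sequences of labels and $\mu_s$ is the conditional law of $k_s$ given the past.

The sequential Rademacher complexity of a class of Littlestone dimension $\ell$ over $t$ rounds is $O(\sqrt{\ell t})$ (Alon et al., 2021). By sequential symmetrization (Rakhlin et al., 2015a), $\Phi_t(0)\le C\sqrt{\ell t}$ for an absolute constant $C$. Each $\Phi_t$ is convex, and for every distribution $\mu$ on labels,
$$\|v\|\le\Phi_t(v)\le\|v\|+C\sqrt{\ell t},\qquad\mathbb E_{k\sim\mu}\Phi_t(v+e_k-\mu)\le\Phi_{t+1}(v).$$
Let $T=\lceil64C^2\ell/\varepsilon^2\rceil$ and $\Phi=T^{-1}\sum_{t=0}^{T-1}\Phi_t$. Telescoping gives
$$\mathbb E_{k\sim\mu}\Phi(v+e_k-\mu)\le\Phi(v)+\frac{\Phi_T(v)-\Phi_0(v)}T\le\Phi(v)+\frac\varepsilon8 .$$

A score is a pair $(\mu,v)$. It is decoded to a label $k$ with $\Phi(v+e_k-\mu)\le\Phi(v)+\varepsilon/8$, and its loss is
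$$L^\circ\big((\mu,v),y\big)=c(\mu-v,y)+2\Phi(v)+\tfrac\varepsilon8\|v\|_1 .$$
For any label $j$, moving to the score $(e_j,\,v+e_k-\mu)$ increases the loss by at most $c(j,y)-c(k,y)+\varepsilon/2$. The excess is therefore at least $\operatorname{reg}(k,P)-\varepsilon/2$.

It remains to bound the range. We have $L^\circ\ge\Phi(v)+\frac\varepsilon8\|v\|_1$, while scores with $v=0$ have loss at most $B=1+2C\sqrt{\ell T}=O(\ell/\varepsilon)$. Restricting to the convex set where $\Phi(v)+\frac\varepsilon8\|v\|_1\le B$ thus preserves all Bayes risks. On this set $0\le L^\circ\le4B$, so $L=L^\circ/(4B)$ has $\delta_{\max}(\varepsilon)\ge\varepsilon/(8B)$. □

### Proof of Theorem 4.4

The Littlestone dimensions of a class and of its dual are each bounded by a function of the other (Bhaskar, 2021). Write $\ell^*$ for the dual one.

*(a) implies (b).* Take the surrogate of Theorem 4.3, whose score set is compact. As a function of $y$, each of its losses is a constant in $[0,1]$ plus a linear combination of the $c(k,\cdot)$ with coefficients of $\ell_1$-norm at most $3/\varepsilon$. Sequential Rademacher complexity is unchanged by taking convex hulls, and twice this complexity bounds the minimax expected regret (Rakhlin et al., 2015b). So a randomized rule has average regret $O(\varepsilon^{-1}\sqrt{(\ell^*+1)/T})$ against sequences of outcomes. Feed this rule independent samples from the $P_t$, and play its mean score. By convexity, the same bound holds against the sequence of distributions.

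*(b) implies (a).* Take $\varepsilon=1/4$. Choose $M\ge2$ with $r(M)\le\delta/16$, and let $J=\lceil16/\delta\rceil$ and $T=M^J$.

On a sequence of $T$ outcomes, run $J$ copies of the online rule with horizon $M$. Copy $i$ restarts on each consecutive block of length $M^i$. It holds its score fixed on each sub-block of length $M^{i-1}$, and then receives the empirical distribution of that sub-block.

Let $H_i\in[0,1]$ be the mean of $H$ over the empirical distributions of the blocks of length $M^i$. The mean excess of copy $i$ on its sub-blocks is at most $H_i-H_{i-1}+r(M)$. Averaged over $i$, this is at most $1/J+r(M)\le\delta/8$. In each round, predict the decoded label of a uniformly random copy. By (1), the expected average cost exceeds that of the best fixed label by at most $1/4+1/8$.

Suppose that $\ell^*\ge T$, and take a shattered tree of depth $T$ with outcomes at its nodes. At each node, present its cost vector or the complementary one, with equal probability. Then descend to the side whose labels have zero cost for the presented vector. Every learner has expected average cost $1/2$, while some label has cost zero throughout. This contradicts the bound $3/8$, so $\ell^*<T$ for every member of the family. □
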